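# Water-Filling with Group Bounded Power Constraints: A Short Optimality Proof by Counting the Water Below Each Height

Claude

*Autonomous unpublished manuscript*

***Abstract*—He, Zhao, Zhou and Niu proposed a geometric water-filling algorithm, GWFGBP, that maximizes a weighted sum rate under a total power budget and lower and upper power bounds on disjoint groups of channels. This paper gives a short, self-contained proof that the algorithm, with two misprints corrected, returns an exact optimum in at most one round per group. As in their theorem, the budget lies between the sum of the lower bounds and the sum of the upper bounds. The sum rate is a weighted integral, over all heights, of the volume of water below that height. This volume has two evident upper bounds, and at every height the output attains one of them. The proof uses no Lagrange multipliers, optimality conditions, exchange arguments or submodularity. It also expresses the optimal rate as an explicit integral.**

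***Index Terms*—Water-filling, radio resource allocation, group power constraints, layer-cake representation, majorization.**

## I. INTRODUCTION

Water-filling is the standard way to divide power among parallel channels [2]. Each channel is drawn as a step at the bottom of a tank, and its power is the water standing on that step. With only a total budget, the optimal water surface is flat. When groups of channels have their own lower and upper bounds, different groups can have different water levels, and optimality is harder to see.

He, Zhao, Zhou and Niu [1] solve this problem by repeated use of an explicit formula, called geometric water-filling (GWF). Their main theorem [1, Prop. 3.2] states that the resulting algorithm, GWFGBP, finds an exact optimum after finitely many operations. Its proof constructs four families of multipliers for the Karush-Kuhn-Tucker (KKT) conditions.

Several approaches to such problems are known. The KKT conditions are applied to group upper bounds in [3], and an exchange argument on derivatives replaces them for a range of water-filling problems in [4]. Fixing violated bounds and solving again goes back at least to Bitran and Hax [5]; see [6] for group upper bounds. Group bounds can also be reduced to bounds on single variables [7]–[9]. Finally, there are decomposition algorithms for general submodular constraints [10]–[12].

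In this paper, the objective is treated one height at a time. The first step writes the sum rate in terms of the volume of water below each height. The second step shows by counting that GWFGBP maximizes all these volumes at once. No result of [1], or of optimization theory, is used.

The first step is a classical idea. It is the layer-cake representation [13], and comparison by thresholds is the basis of majorization [14]. Ordinary water-filling is known to be extremal for majorization [15, Thm. 5.5], and allocations that are optimal for many objectives at once are known to exist in wide generality [9], [10], [16], [17]. The closest earlier proofs are Bach's analysis of the decomposition algorithm through submodular threshold problems [12, Sec. 9.1], and the majorization proof in [3, Prop. 3] for identically distributed channels with group upper bounds. Majorization also replaces duality in a recent analysis of online water-filling [18]. The contribution here is the second step, a direct two-case count for arbitrary gains, weights and two-sided group bounds.

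Section II treats a single application of GWF. Section III states the algorithm and proves the theorem. Section IV gives an example, the operation count and a comparison with earlier proofs. Section V concludes.

## II. WATER-FILLING WITH A SUM POWER CONSTRAINT

### A. Problem Statement and the GWF Formula

Channel $k\in\{1,\dots,K\}$ has gain $a_k>0$, weight $w_k\ge0$ and power $s_k\ge0$. The objective is the sum rate

$$
C(s)=\sum_{k=1}^K w_k\log(1+a_ks_k),
$$

with natural logarithms. In the tank, channel $k$ is a step of width $w_k$ and height $1/(a_kw_k)$. We write $y^+=\max\{y,0\}$.

To *pour* a volume $Q$ on a nonempty set $F$ of channels, on top of an allocation $s$, means to compute increments $x_k$ by the GWF formula [1, (12)–(15)], as follows. Put $d_k=(1/a_k+s_k)/w_k$, and label $F$ as $1,\dots,m$ so that $d_1\le\dots\le d_m$. Let

$$
P_2(k)=\Big[Q-\sum_{j<k}w_j(d_k-d_j)\Big]^+,\qquad k^*=\max\{k: P_2(k)>0\},
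\tag{1}
$$

$$
\mu=d_{k^*}+\frac{P_2(k^*)}{\sum_{j\le k^*}w_j},\qquad
x_k=\begin{cases}w_k(\mu-d_k),&k\le k^*,\\ 0,&k>k^*.\end{cases}
\tag{2}
$$

These formulas presume positive $Q$ and positive weights, so we add the natural conventions. If $Q=0$, then $x=0$. Channels of zero weight are left out and receive nothing, unless every channel of $F$ has zero weight, in which case $Q$ is divided among them arbitrarily.

### B. Proposed Approach: The Water Below a Height

Fix a height $t>0$. The *room* of channel $k$ below $t$ is

$$
r_k=r_k(t)=(w_kt-1/a_k)^+ .
$$

The power $s_k$ splits into *low water* $\min\{s_k,r_k\}$ and *high water* $(s_k-r_k)^+$. The total low water is

$$
B_t(s)=\sum_{k=1}^K\min\{s_k,r_k(t)\}.
$$

**Proposition 2.1.** For every allocation $s\ge0$,

$$
C(s)=\int_0^\infty B_t(s)\,\frac{dt}{t^2}.
\tag{3}
$$

**Proof of Proposition 2.1.** Integrate $1/t^2$ over the region

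$$
\{(y,t): 0<y<s_k,\ \ y+1/a_k<w_kt\}.
$$

Integrating first in $t$ gives $\int_0^{s_k}w_k\,dy/(y+1/a_k)=w_k\log(1+a_ks_k)$. Integrating first in $y$ gives $\int_0^\infty\min\{s_k,r_k(t)\}\,dt/t^2$. Now sum over $k$. ∎

For a pour on top of $s$, call $\rho_k=(r_k-s_k)^+$ the *free room* of channel $k$. The pour *covers* $t$ if $x_k\ge\rho_k$ for all $k\in F$, so that the room of each of its channels ends up full. The next statement is all that we need to know about GWF.

**Proposition 2.2.** A pour of $Q\ge0$ on $F$ gives nonnegative increments with sum $Q$. For each $t>0$:

(a) if the pour does not cover $t$, then $x_k\le\rho_k$ for all $k\in F$, so it adds no high water;

(b) the pour covers $t$ if and only if $Q\ge\sum_{k\in F}\rho_k$.

**Proof of Proposition 2.2.** Suppose first that $Q$ and the weights are positive. By (1) and (2),

$$
\sum_{k\le k^*}w_k(\mu-d_k)=P_2(k^*)+\sum_{k\le k^*}w_k(d_{k^*}-d_k)=Q .
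$$

If $k^*<m$, then $P_2(k^*+1)=0$ says that $\sum_{k\le k^*}w_k(d_{k^*+1}-d_k)\ge Q$, so $\mu\le d_{k^*+1}$. Also $\mu>d_{k^*}$. Hence, for every $k\in F$,

$$
x_k=w_k(\mu-d_k)^+,\qquad\text{while}\qquad \rho_k=w_k(t-d_k)^+ .
$$

Therefore either $x_k\le\rho_k$ throughout $F$, or $x_k\ge\rho_k$ throughout $F$. This alternative also holds under the conventions, since a channel of zero weight has $\rho_k=0$. It gives (a), and summing over $F$ gives (b). ∎

## III. SOLVING THE GENERALIZED PROBLEM

### A. Weighted Water-Filling with Group Bounded Power Constraints

Let $\chi_1,\dots,\chi_T$ partition the channels into nonempty groups, with bounds $0\le\underline P_i\le\overline P_i$. The problem [1, (30)] is

$$
\begin{array}{ll}
\max_{s\ge0} & C(s)\\[2pt]
\text{subject to:} & \sum_{k=1}^K s_k\le P;\\[2pt]
& \underline P_i\le\sum_{k\in\chi_i}s_k\le\overline P_i,\quad i=1,\dots,T.
\end{array}
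\tag{4}
$$

As in [1], assume that

$$
\sum_i\underline P_i\le P\le\sum_i\overline P_i .
\tag{5}
$$

A smaller $P$ is infeasible, and a larger $P$ can be replaced by $\sum_i\overline P_i$ without changing the feasible set. Put $c_i=\overline P_i-\underline P_i$.

**Algorithm GWFGBP** [1]:

1) Starting from zero power, pour $\underline P_i$ on $\chi_i$ for each $i$, and call the result $s^0$. Declare every group *open*, and set $Q=P-\sum_i\underline P_i$.

2) (A *round*.) Pour $Q$ on the union of the open groups, on top of $s^0$. Let $\Lambda$ be the set of open groups $i$ that receive more than $c_i$. If $\Lambda$ is empty, keep these increments and output $s^*$, the sum of $s^0$ and all kept increments.

3) Otherwise discard the increments of this round. For each $i\in\Lambda$, pour $c_i$ on $\chi_i$ on top of $s^0$, keep the increments, and declare the group *closed*. Subtract $\sum_{i\in\Lambda}c_i$ from $Q$ and return to 2).

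**Remark 3.1.** Step 1) is steps 1)–3) of [1], and steps 2)–3) are its steps 4)–6), with the channels sorted for each pour as GWF requires. Two misprints have been corrected. First, the sum in [1, (31)] must end at $k-1$, as it does in [1, (12)]. Second, the volume of the first round is printed as $P$, but it must be the power left after step 1). Otherwise a single channel with bounds $[1,3]$ and $P=2$ would receive power $3$.

### B. Optimality of the Algorithm

Let $R_i=R_i(t)=\sum_{k\in\chi_i}r_k(t)$ be the room of group $i$ below $t$.

**Proposition 3.1.** Under assumption (5), Algorithm GWFGBP stops after at most $T$ rounds, and its output $s^*$ is an optimal solution of (4). Moreover, $s^*$ maximizes $B_t$ over the feasible set of (4) for every $t>0$.

**Proof of Proposition 3.1.**

*Termination and feasibility.* A group that is closed after a round received more than $c_i$ in that round, but only $c_i$ is subtracted from $Q$. Hence

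$$
\text{the new }Q\ \ge\ \text{the volume that this round gave to the groups staying open}.
\tag{6}
$$

In particular, $Q$ stays nonnegative. The inequality $Q\le\sum_{i\text{ open}}c_i$ holds initially by (5), and step 3) lowers both sides equally, so no round closes all the open groups. Every round but the last closes at least one, so there are at most $T$ rounds. The output gives group $i$ between $\underline P_i$ and $\overline P_i$, and its total is exactly $P$.

*Two bounds.* Fix $t>0$. In any feasible allocation $s$, group $i$ holds at most $\min\{R_i,\overline P_i\}$ low water and at least $(\underline P_i-R_i)^+$ high water. Thus

$$
B_t(s)\le\sum_i\min\{R_i,\overline P_i\},
\tag{7}
$$

$$
B_t(s)\le P-\sum_i(\underline P_i-R_i)^+ .
\tag{8}
$$

We show that $s^*$ attains one of these bounds, using (a) and (b) of Proposition 2.2.

*Case 1: some round covers $t$.* That round gives the groups staying open at least their free room. By (6) and (b), the next round, if any, also covers $t$, and by induction so does the last. Hence every group that is open at the end holds $R_i$ low water. So does a closed group if its pour in step 1) or its pour in step 3) covers $t$. If neither does, then all its water, of volume $\overline P_i$, is low by (a). Thus $s^*$ attains (7).

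*Case 2: no round covers $t$.* By (a), no round gives a group more than its free room. A closed group therefore had free room greater than $c_i$, so by (b) its pour in step 3) does not cover $t$ either. By (a), all the high water of $s^*$ then comes from step 1). In group $i$, this is $\underline P_i-R_i$ if the pour in step 1) covers $t$, and zero otherwise. Since the total power is $P$, $s^*$ attains (8).

So $B_t(s^*)\ge B_t(s)$ for every feasible $s$ and every $t>0$. By (3), $C(s^*)\ge C(s)$. ∎

**Remark 3.2.** The proof shows that, under (5), the optimal value of (4) is

$$
\int_0^\infty\min\Big\{\sum_i\min\{R_i(t),\overline P_i\},\ \ P-\sum_i\big(\underline P_i-R_i(t)\big)^+\Big\}\frac{dt}{t^2}.
\tag{9}
$$

**Remark 3.3.** The other propositions of [1] follow. With one group and bounds $[0,P]$, the algorithm is a single pour, which gives [1, Props. 2.1 and 2.2]. With singleton groups and zero lower bounds, it is the peak power algorithm GWFPP, which gives [1, Prop. 3.1] for $P\le\sum_i\overline P_i$. For larger $P$, every round of GWFPP closes a channel until all channels are at their peaks. This is optimal because $C$ is nondecreasing in each power.

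## IV. NUMERICAL RESULTS AND COMPLEXITY ANALYSIS

**Example 1.** Take unit weights, $(1/a_k)=(1,2,3,8)$ and $P=7$. Let the groups be $\{1,2\}$, $\{3\}$ and $\{4\}$, with bounds $[1,3]$, $[0,5]$ and $[1,4]$.

Step 1) gives $s^0=(1,0,0,1)$. The first round pours $5$, with increments $(2,2,1,0)$. The first group exceeds $c_1=2$ and is closed with increments $(1,1)$. The second round pours $3$, all of it into channel 3. The output is $s^*=(2,1,3,1)$.

At $t=5$ the rooms of the groups are $(7,2,0)$, and the second round covers $t$. The low water is $3+2+0=5$, which is the bound (7). At $t=7$ the rooms are $(11,4,0)$, and no round covers $t$. The only high water is the unit forced into channel 4, so the low water is $7-1=6$, which is the bound (8). Both $C(s^*)$ and (9) equal $\log(81/8)$.

### A. Complexity Analysis

With running sums, a pour on $m$ sorted channels takes $O(m)$ operations. It suffices to sort before and after step 1), since all later pours are on top of $s^0$. Each channel takes part in at most $T+2$ pours. Apart from sorting, the algorithm therefore takes $O(TK)$ operations, in agreement with the $O(K^2)$ bound of [1].

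### B. Comparison with Earlier Proofs

The proof in [1] defines $K+2T+1$ multipliers by cases on the groups and the channels, and then invokes the KKT theorem. It leaves the signs in [1, (39), (41)] and the verification of the KKT system to the reader.

One can shorten that proof by using the tangent inequality for the logarithm in place of the KKT theorem. That route still assigns a water level to each group, including groups that receive no water, and checks that two successive pours produce one level. It then orders these levels against that of the last round, separating wet from dry channels and three kinds of groups. The proof above never forms or compares the levels of groups. It records only whether a pour covers $t$, and all it needs about successive rounds is (6).

The other routes first establish a general result. In [4] it is a characterization of optima by derivatives. In [7]–[9] it is the replacement of group bounds by bounds on single variables, after which a box-constrained problem remains to be solved. In [10]–[12] it is the theory of separable optimization under submodular constraints. Here the inequalities (7) and (8), which are read directly from the constraints, take the place of these results.

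## V. CONCLUSION

For a budget between the sums of the lower and the upper group bounds, the output of GWFGBP has one of two properties at every height. Either each group holds as much water below that height as it can, or the only water above it is the water forced there by the lower bounds. In both cases no feasible allocation has more water below that height. Integrating over the heights proves that the algorithm maximizes the weighted sum rate.

## REFERENCES

[1] P. He, L. Zhao, S. Zhou, and Z. Niu, "Water-filling: A geometric approach and its application to solve generalized radio resource allocation problems," *IEEE Trans. Wireless Commun.*, vol. 12, no. 7, pp. 3637–3647, 2013.

[2] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[3] M. Khojastehnia, I. Lambadaris, R. H. Gohary, and S. Loyka, "Optimal power assignment for MIMO channels under joint total and per-group power constraints," arXiv:2305.01106, 2023.

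[4] C. Xing, Y. Jing, S. Wang, S. Ma, and H. V. Poor, "New viewpoint and algorithms for water-filling solutions in wireless communications," arXiv:1808.01707, 2018.

[5] G. R. Bitran and A. C. Hax, "Disaggregation and resource allocation using convex knapsack problems with bounded variables," *Management Sci.*, vol. 27, pp. 431–441, 1981.

[6] A. Federgruen and P. Zipkin, "Solution techniques for some allocation problems," *Math. Programming*, vol. 25, pp. 13–24, 1983.

[7] D. S. Hochbaum, "Lower and upper bounds for the allocation problem and other nonlinear optimization problems," *Math. Oper. Res.*, vol. 19, pp. 390–409, 1994.

[8] M. H. H. Schoot Uiterkamp, M. E. T. Gerards, and J. L. Hurink, "Quadratic nonseparable resource allocation problems with generalized bound constraints," arXiv:2007.06280, 2020.

[9] M. H. H. Schoot Uiterkamp, M. E. T. Gerards, and J. L. Hurink, "On a reduction for a class of resource allocation problems," arXiv:2008.11829, 2020.

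[10] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.*, vol. 5, pp. 186–196, 1980.

[11] H. Groenevelt, "Two algorithms for maximizing a separable concave function over a polymatroid feasible region," *European J. Oper. Res.*, vol. 54, pp. 227–236, 1991.

[12] F. Bach, "Learning with submodular functions: A convex optimization perspective," arXiv:1111.6453, 2011.

[13] E. H. Lieb and M. Loss, *Analysis*, 2nd ed. American Mathematical Society, 2001.

[14] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952.

[15] M. J. Benac, P. Massey, and D. Stojanoff, "Convex potentials and optimal shift generated oblique duals in shift invariant spaces," arXiv:1508.01739, 2015.

[16] A. F. Veinott, Jr., "Least $d$-majorized network flows with inventory and statistical applications," *Management Sci.*, vol. 17, pp. 547–567, 1971.

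[17] A. Tamir, "Least majorized elements and generalized polymatroids," *Math. Oper. Res.*, vol. 20, pp. 583–589, 1995.

[18] S. Banerjee, R. N. Deo-Campo Vuong, and R. Kleinberg, "Water-filling is universally minimax optimal," arXiv:2603.26893, 2026.
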